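\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{sche}{Scheme}
\newtheorem{algo}{Algorithm}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Stable splitting methods for convex programming:\\ every one is a lifted ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many methods for linearly constrained convex programming have turned out to be the alternating direction method of multipliers (ADMM) applied to a lifted problem. We determine exactly when this happens. Take any consistent method with fixed coefficients, any finite memory, and one proximal or gradient call per block in each iteration. Either it is symmetric ADMM on a lifted convex program, or there is a smooth strongly convex problem on which the derivative of its $k$-th iterate with respect to the starting point grows exponentially in $k$. A matrix inequality on the unit circle decides between the two cases. Every proximal method of the first kind has an ergodic $O(1/K)$ rate, and an accelerated version with rate $O(1/K^2)$ for strongly convex objectives.
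\end{abstract}

\section{Introduction}

We study the linearly constrained convex program
\[
({\rm P})\qquad \min_x\ F(x):=\sum_{i=1}^p f_i(x_i)\quad\text{s.t.}\quad Ax=b,
\]
where $x=(x_1,\dots,x_p)$, each $f_i:\R^{n_i}\to\R\cup\{+\infty\}$ is closed, proper and convex, and $Ax=b$ is solvable. Splitting methods access $f_i$ through
\[
\prox_{f_i}(s):=\arg\min_x\Big\{f_i(x)+\tfrac12\|x-s\|^2\Big\}
\]
and use linear algebra for everything else. For $p=1$, a typical iteration is
\begin{equation}\label{balm}
\begin{cases}
x^{k+1}=\prox_{f/r}\big(x^k-\frac1rA^T\lambda^k\big),\\
\lambda^{k+1}=\lambda^k+H^{-1}\big[A(2x^{k+1}-x^k)-b\big].
\end{cases}
\end{equation}
A scalar matrix $H$ gives the method of Chambolle and Pock \cite{CP}. The choice $H=\frac1rAA^T+\delta I$ gives the balanced augmented Lagrangian method (ALM) of He and Yuan \cite{HY}, and Xu \cite{Xu} moved the extrapolation to $\lambda$. For $p=2$, the standard methods are ADMM \cite{GM} and Douglas--Rachford splitting (DRS) \cite{LM}.

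These methods keep turning out to be the same. ADMM is DRS, and DRS is a proximal point method \cite{EB}. O'Connor and Vandenberghe \cite{OV} showed that the Chambolle--Pock method is DRS on a problem with additional variables. Li, Xia and Zhang \cite{LXZ} lifted the dual of (P) and permuted the updates of ADMM. They obtained both versions of balanced ALM, a proximal ADMM and DRS, and then accelerated balanced ALM. Further identifications and constructions appear in \cite{BCLN,CLL}, and \cite{ZLU} tests two given methods for equivalence. None of these results says which methods a lift can reach.

The known converse theorems restrict the memory of the method. Ryu \cite{Ryu} proved that DRS is essentially the only convergent splitting of two monotone operators that stores one vector and calls each resolvent once. Malitsky and Tam \cite{MT} found the least memory needed for $p$ operators. \AA kerman et al.\ \cite{ACGN} described all methods with least memory, assuming that the iteration is averaged. For arbitrary memory, \cite{MBG,MSJI} give structural descriptions of methods with the correct fixed points, together with sufficient conditions for convergence.

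In this paper, we prove a converse that restricts neither the memory nor the number of blocks, and assumes no averagedness. We consider every method with fixed coefficients that calls each $\prox_{f_i}$ once per iteration and can at least project a point onto the feasible set. If such a method does not amplify perturbations exponentially on smooth strongly convex problems, then it is symmetric ADMM on a lifted convex program (Theorem~\ref{main}). The same holds when some blocks are accessed through gradients. For $p=1$, every method that converges for all monotone operators is of this kind. The test for being a lifted ADMM is explicit. It shows, for example, that ADMM with a dual step larger than one is not a lifted ADMM and is exponentially unstable, even in the range where it converges.

Several tools come from system theory. The description of algorithms as feedback systems follows \cite{LRP}, and circuit models of algorithms appear in \cite{BPRS}. Storage functions and reciprocal realizations are classical \cite{AV,Wil}. For one monotone operator and no constraint, the passage from a frequency condition to a quadratic norm is essentially Dahlquist's theorem \cite{Dah}. Small-gain conditions with weights are known to be necessary against time-varying perturbations \cite{Sha}. Attia and Koren \cite{AK} proved the instability of Nesterov's method by prescribing curvature along a trajectory. Our lift uses the Halmos dilation \cite{Hal} and a self-dual formulation similar to that of \cite{OCPB}. Three steps are new, to our knowledge: consistency forces all blocks to have equal weights, any violation of the resulting inequality is realized by one fixed convex problem, and every method satisfying it is ADMM on a convex program.

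Section~2 states the equivalence and proves the instability half. Section~3 constructs the lift and applies the test to known methods. Section~4 accelerates every stable proximal method, and Section~5 concludes.

\section{Why a lift must exist}

\subsection{Methods and their symbols}

Let $\cK=\ker A$, let $\Pi$ be the orthogonal projection onto $\cK$, and let $R=2\Pi-I$. We assume throughout that (P) is \emph{connected}: the blocks cannot be divided into two nonempty groups such that $\cK$ is the product of its projections onto them. Otherwise (P) consists of independent problems. The assumption is empty for $p=1$, and it holds for the consensus constraint $x_1=\dots=x_p$. A \emph{KKT pair} is a pair $(x,a)$ with $Ax=b$ and $a\in\partial F(x)\cap\cK^\perp$.

\begin{defi}
A \emph{method} stores a vector $\xi\in\R^q$. For $i=1,\dots,p$ in turn, it forms an affine function $s_i$ of $\xi,x_1,\dots,x_{i-1}$ and computes $x_i=\prox_{f_i}(s_i)$. It then replaces $\xi$ by an affine function $T\xi$ of $\xi$ and $x$. The coefficients may depend on $(A,b)$ in any way, but not on $F$ or on the iteration number.

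The method is \emph{consistent} if $x^k$ converges to the solution, from every $\xi^0$, whenever $F(x)=\frac12\|x-y\|^2$ for some $y$.
\end{defi}

A fixed step size or metric in a proximal call is absorbed by a linear change of the variable $x_i$. Put $\cR_f=2\prox_f-I$, which is nonexpansive, and
\[
a_i=s_i-x_i\in\partial f_i(x_i),\qquad o_i=x_i-a_i=\cR_{f_i}(s_i).
\]
After substituting $x_j=(s_j+o_j)/2$, the method reads
\begin{equation}\label{sys}
s^k=C\xi^k+Do^k+{\rm const},\qquad \xi^{k+1}=M\xi^k+No^k+{\rm const},
\end{equation}
with $o_i^k=\cR_{f_i}(s_i^k)$ and with $D$ strictly block lower triangular. Its \emph{symbol} is
\[
S(z)=D+C(zI-M)^{-1}N.
\]

We always take \eqref{sys} to be minimal, that is, $(M,N)$ is reachable and $(C,M)$ is observable. Any method can be reduced to this form, with the same symbol, by the Kalman decomposition \cite{Kai}. One discards memory that never affects a call, and starts only from states that some sequence of inputs $o$ can produce from a steady state. The eigenvalues of $M$ are then the poles of $S$.

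\begin{lem}\label{basic}
For a consistent method, $M$ has spectral radius less than one and $S(1)=R$. After a translation, $b=0$ and the constants in \eqref{sys} vanish. Every iteration then satisfies
\begin{equation}\label{res}
2(I-\Pi)x+2\Pi a=s-Ro=C(I-M)^{-1}(\xi-T\xi).
\end{equation}
With $B=(I-M)^{-1}N$, the fixed points of $T$ are the vectors $B(x^*-a^*)$, where $(x^*,a^*)$ is a KKT pair.
\end{lem}
\begin{proof}
For $F=\frac12\|\cdot-y\|^2$ we have $o^k\equiv y$. Consistency says that $s^k\to\hat x+R(y-\hat x)$, where $\hat x$ is any feasible point. Comparing two starting points gives $CM^k\to0$, so $M^k\to0$ by observability. Comparing two values of $y$ gives $S(1)=R$. For $y=\hat x$, the steady state $\hat\xi$ has $s=o=\hat x$. Subtracting $\hat\xi$ from $\xi$, and $\hat x$ from $x,s,o$, removes all constants.

The first equality in \eqref{res} follows from $s=x+a$ and $o=x-a$. The second follows from $\xi=Bo+(I-M)^{-1}(\xi-T\xi)$ and $CB+D=R$. Hence a fixed point equals $Bo$ and yields a KKT pair. Conversely, for a KKT pair, $\xi=B(x^*-a^*)$, $o=x^*-a^*$ and $s=x^*+a^*$ solve the triangular equations of one iteration, and $T\xi=\xi$.
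\end{proof}

From now on, methods are consistent and $b=0$. As in \cite{Ryu,LRP}, a method is applied in every dimension. For $d\ge1$, all variables may be matrices with $d$ columns, with the Frobenius norm. The matrices $A,M,N,C,D$ act from the left, and $f_i$ is any closed proper convex function on $\R^{n_i\times d}$. This amounts to replacing $A$ by $\diag(A,\dots,A)$.

\subsection{Equivalence between stability and lifting}

Let $\Psi$ be closed, proper and convex, and let $\cL$ be a subspace with orthogonal projection $\Pi_\cL$. Symmetric ADMM for $\min\{\Psi(X):X\in\cL\}$ introduces a copy $Y=X$ and updates in the order $X-\Lambda-Y-\Lambda$:
\begin{equation}\label{sadmm}
\begin{cases}
X^t=\prox_\Psi(Y^t-\Lambda^t),\\
\Lambda^{t+1/2}=\Lambda^t+X^t-Y^t,\\
Y^{t+1}=\Pi_\cL(X^t+\Lambda^{t+1/2}),\\
\Lambda^{t+1}=\Lambda^{t+1/2}+X^t-Y^{t+1}.
\end{cases}
\end{equation}
We start with $Y^0\in\cL$ and $\Lambda^0\in\cL^\perp$. In the variable $W=Y-\Lambda$, this is the Peaceman--Rachford iteration
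\begin{equation}\label{pr}
W^{t+1}=(2\Pi_\cL-I)\,\cR_\Psi(W^t).
\end{equation}
Classical ADMM omits the first multiplier update. It replaces the right side of \eqref{pr} by its average with $W^t$.

\begin{defi}
A method is a \emph{lifted ADMM} if there are $\Psi$, $\cL$, matrices $G,G'$ and an integer $m\ge1$ such that \eqref{pr}, started at $W^0=G\xi^0$, satisfies $\xi^k=G'W^{mk}$ for all $k$. Here $\Psi$ is a separable sum of terms of the forms $f_i$, $f_i^*$, $0$, $\frac12\|\cdot\|^2$ and the indicator of $\{0\}$. The list of terms and $\cL,G,G',m$ do not depend on $F$, and the same data serve for every $d$, column by column.
\end{defi}

\begin{thm}\label{main}
For a consistent method, the following are equivalent.
\begin{enumerate}
\item[(a)] The method is \emph{stable}: there is a constant $c$ such that $\|T^k\xi-T^k\xi'\|\le c\|\xi-\xi'\|$ for all $d$, $F$, $\xi$, $\xi'$ and $k$.
\item[(b)] For $d=2p$, for all strongly convex $f_i$ with Lipschitz gradients, and at each $\xi^0$ where all $T^k$ are differentiable, $\limsup_k\|(T^k)'(\xi^0)\|^{1/k}\le1$.
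\item[(c)] $\|S(z)\|\le1$ for all $|z|=1$, in the spectral norm.
\item[(d)] There is one Euclidean norm on $\R^q$ in which $T$ is nonexpansive for all $d$ and $F$.
\item[(e)] The method is a lifted ADMM.
\end{enumerate}
\end{thm}

Since \eqref{pr} is nonexpansive, (e) implies (a). Clearly (d) implies (a), and (a) implies (b). Theorem~\ref{unstable} below shows that (b) implies (c). Lemma~\ref{storage} and Theorem~\ref{lift} show that (c) implies (d) and (e).

\subsection{Instability when the symbol is not contractive}

A large value of $\|S(z)\|$ makes $s$ larger than $o$ in total. To exploit it, we need this in every block separately. Constant trajectories allow us to move the excess between blocks.

\begin{lem}\label{transfer}
Let $c\in\R^p$ satisfy $\sum_ic_i=0$. There are matrices $X$ and $X'$, with $p-1$ columns in $\cK$ and $\cK^\perp$ respectively, such that $\ip{X_i}{X'_i}=c_i$ for all $i$.
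\end{lem}
\begin{proof}
The vectors $(\ip{x_i}{a_i})_{i=1}^p$ with $x\in\cK$ and $a\in\cK^\perp$ lie in the hyperplane $\sum_ic_i=0$. Suppose $w\in\R^p$ is orthogonal to all of them. Then $\diag(w_1I,\dots,w_pI)$ maps $\cK$ into itself, and so do its spectral projections. Connectedness forces $w$ to be constant. Hence these vectors span the hyperplane. Choose a basis of $p-1$ of them and rescale the corresponding $x$.
\end{proof}

\begin{lem}\label{grow}
Suppose (c) fails. There are $\rho>1$, $\kappa\in(0,1)$ and a solution $(\delta\xi^k,\delta s^k,\delta o^k)$ of the linear equations \eqref{sys}, with $p+1$ columns, such that for all $i$ and $k$,
\[
\|\delta\xi^k\|=\rho^k\|\delta\xi^0\|>0,\qquad \delta o_i^k=H_i^k\,\delta s_i^k,
\]
where $H_i^k$ is a symmetric operator with $\|H_i^k\|\le\kappa$.
\end{lem}
\begin{proof}
Choose $\omega$ and a complex vector $v$ with $\|S(e^{{\rm i}\omega})v\|>\|v\|$. Put
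\[
m_i=\|(S(e^{{\rm i}\omega})v)_i\|^2-\|v_i\|^2,\qquad \bar m=\frac1p\sum_im_i>0.
\]
Apply Lemma~\ref{transfer} with $4c_i=\bar m-m_i$, and let $O=X-X'$. Since $S(1)O=X+X'$, we have $\|(S(1)O)_i\|^2-\|O_i\|^2=4c_i$. Therefore
\begin{equation}\label{slack}
\|(S(\rho e^{{\rm i}\omega})v)_i\|^2+\|(S(\rho)O)_i\|^2>\|v_i\|^2+\|O_i\|^2\qquad(i=1,\dots,p)
\end{equation}
holds for $\rho=1$, and so for some $\rho>1$. Let $z=\rho e^{{\rm i}\omega}$ and $u=(zI-M)^{-1}Nv$, and define
\begin{align*}
\delta o^k&=\big[\operatorname{Re}(z^kv),\ \operatorname{Im}(z^kv),\ \rho^kO\big],\\
\delta\xi^k&=\big[\operatorname{Re}(z^ku),\ \operatorname{Im}(z^ku),\ \rho^k(\rho I-M)^{-1}NO\big].
\end{align*}
With $\delta s^k=C\delta\xi^k+D\delta o^k$, this solves \eqref{sys}. The norms of $\delta\xi^k$, $\delta s_i^k$ and $\delta o_i^k$ are $\rho^k$ times their initial values. By \eqref{slack}, $\delta s_i^k\ne0$ and $\|\delta o_i^k\|\le\kappa\|\delta s_i^k\|$ for a fixed $\kappa\in(0,1)$. The first block row of $D$ is zero, so $\delta\xi^0\neq0$.

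If $\delta o_i^k=0$, take $H_i^k=0$. Otherwise take $\|\delta o_i^k\|/\|\delta s_i^k\|$ times a symmetric orthogonal map that sends the direction of $\delta s_i^k$ to that of $\delta o_i^k$.
\end{proof}

The operators $H_i^k$ change with $k$, whereas $f_i$ must be fixed. We will place them at different points of one trajectory, so we need a trajectory whose points are isolated.

\begin{lem}\label{base}
There are arbitrarily small $t>0$ for which \eqref{sys}, with $o^k=ts^k$, has a solution with $2p$ columns and the following properties. It converges linearly to zero. For each $i$, the points $s_i^0,s_i^1,\dots$ are the centers of pairwise disjoint closed balls that avoid the origin.
\end{lem}
\begin{proof}
With $o=ts$, the system becomes $s^k=C_t\xi^k$, $\xi^{k+1}=M_t\xi^k$, where
\[
C_t=(I-tD)^{-1}C,\qquad M_t=M+tNC_t.
\]
Both are polynomials in $t$, because $D$ is nilpotent. For small $t$, the spectral radius of $M_t$ is less than one. Add a constant input to $s$ and compute the steady state in two ways. This gives
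\begin{equation}\label{closed}
\sum_{j\ge0}t^jR^j=(I-tS(1))^{-1}=\big[I+tC_t(I-M_t)^{-1}N\big](I-tD)^{-1}.
\end{equation}
Let $C_{t,i}$ be block row $i$ of $C_t$. Suppose $C_{t,i}M_t^q$ vanishes identically in $t$. Then $C_{t,i}(I-M_t)^{-1}=\sum_{j<q}C_{t,i}M_t^j$, so block row $i$ of \eqref{closed} is a polynomial. This is impossible, since block row $i$ of $R^j$ is nonzero for every $j$. Hence, apart from finitely many $t$, we have $C_{t,i}M_t^q\ne0$ for all $i$. Fix such a small $t$.

Let $\mathcal N_i=\{u\in\mathbb C^q:C_{t,i}M_t^ku=0\text{ for all }k\ge0\}$. The map induced by $M_t$ on $\mathbb C^q/\mathcal N_i$ is not nilpotent, so it has an eigenvalue $z_i$ with $0<|z_i|<1$. A representative $u_i$ of an eigenvector satisfies $C_{t,i}M_t^ku_i=z_i^kC_{t,i}u_i\ne0$. Start from
\[
\xi^0=[\operatorname{Re}u_1,\operatorname{Im}u_1,\dots,\operatorname{Re}u_p,\operatorname{Im}u_p].
\]
Columns $2i-1$ and $2i$ of $s_i^k$ together have norm $\alpha_i|z_i|^k$, with $\alpha_i>0$. The balls of radii $\alpha_i|z_i|^k(1-|z_i|)/3$ are therefore disjoint and avoid the origin.
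\end{proof}

\begin{thm}\label{unstable}
Suppose (c) fails, and let $d=2p$. There are $\rho>1$, strongly convex $f_i$ with Lipschitz gradients, and $\xi^0$ such that $x^k$ converges linearly to the solution, every $T^k$ is differentiable at $\xi^0$, and
\[
\|(T^k)'(\xi^0)\|\ge\rho^k\qquad\text{for all }k.
\]
\end{thm}
\begin{proof}
Take the data of Lemma~\ref{grow}. Since $p+1\le2p$, we may pad the trajectory with zero columns and extend $H_i^k$ by zero. Take the trajectory of Lemma~\ref{base} with $t\le\kappa$, and let $\ell_i^k$ be the radii of its balls. Fix $\kappa'\in(\kappa,1)$ and a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. For $0<\varepsilon<1$, set
\[
\psi_i^k(u)=\tfrac12\ip{u}{(H_i^k-tI)u}\,\chi\big(\varepsilon\log(\|u\|/\ell_i^k)\big).
\]
This function is smooth, quadratic near $0$, and supported in the ball of radius $\ell_i^k$. The first two derivatives of the cutoff are $O(\varepsilon/\|u\|)$ and $O(\varepsilon/\|u\|^2)$. Hence
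\[
tI+\nabla^2\psi_i^k(u)=(1-\chi)tI+\chi H_i^k+O(\varepsilon),
\]
uniformly in $u$, $i$ and $k$. Fix $\varepsilon$ so that this operator has norm at most $\kappa'$, and define
\[
\varphi_i(s)=\frac t2\|s\|^2+\sum_{k\ge0}\psi_i^k(s-s_i^k).
\]
The supports are disjoint, so each partial sum has a $\kappa'$-Lipschitz gradient. The series and its gradient converge uniformly because $\ell_i^k\to0$. Thus $\nabla\varphi_i$ is $\kappa'$-Lipschitz. Moreover $\nabla\varphi_i(0)=0$, and
\begin{equation}\label{local}
\nabla\varphi_i(s)=ts_i^k+H_i^k(s-s_i^k)\qquad\text{near }s_i^k.
\end{equation}

The function $\theta_i=\frac14\|\cdot\|^2+\frac12\varphi_i$ is $\frac{1-\kappa'}2$-strongly convex, with a $\frac{1+\kappa'}2$-Lipschitz gradient. Therefore
\[
f_i:=\theta_i^*-\tfrac12\|\cdot\|^2
\]
is $\frac{1-\kappa'}{1+\kappa'}$-strongly convex, with a $\frac{1+\kappa'}{1-\kappa'}$-Lipschitz gradient. Also $\prox_{f_i}=\nabla\theta_i$, so $\cR_{f_i}=\nabla\varphi_i$. The solution of this problem is $0$.

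By \eqref{local}, the method started at $\xi^0$ follows the trajectory of Lemma~\ref{base}, and $T$ is affine near each $\xi^k$. Its derivative there is given by \eqref{sys} with $\delta o_i=H_i^k\delta s_i$. Consequently $(T^k)'(\xi^0)\,\delta\xi^0=\delta\xi^k$, whose norm is $\rho^k\|\delta\xi^0\|$.
\end{proof}

\section{A lift for every stable method}

\subsection{One contraction for each proximal call}

Just before call $i$, the method knows $\zeta_i=(\xi,o_1,\dots,o_{i-1})$, and $s_i$ is a linear function of $\zeta_i$. We compress $\zeta_i$ so that the passage from one call to the next becomes a contraction, meaning a matrix of norm at most one.

\begin{lem}\label{storage}
Suppose (c) holds. There are surjective linear maps $L_i:\zeta_i\mapsto\eta_i\in\R^{q_i}$ and contractions $U_i$ with the following properties. The map $J:\xi\mapsto(s_1,\eta_1)$ is injective. For arbitrary $\xi$ and $o$,
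\begin{equation}\label{stage}
U_i(o_i,\eta_i)=(s_{i+1},\eta_{i+1})\quad(i<p),\qquad U_p(o_p,\eta_p)=J(M\xi+No).
\end{equation}
In the norm $\|\xi\|_J=\|J\xi\|$, one iteration from $\xi$ and one from $\xi'$ satisfy
\begin{equation}\label{energy}
\|T\xi-T\xi'\|_J^2\le\|\xi-\xi'\|_J^2-4\ip{x-x'}{a-a'}.
\end{equation}
In particular, (d) holds.
\end{lem}
\begin{proof}
We use the available storage of Willems \cite{Wil}, once for each call. Treat $o$ as a free input in \eqref{sys}. Let $v$ be a finitely supported sequence of inputs for call $i$ and all later calls, including those of later iterations. Let $\Gamma_i(\zeta_i,v)$ be the sum of $\|s_j\|^2-\|o_j\|^2$ over these calls. It converges by Lemma~\ref{basic} and is a quadratic form in $(\zeta_i,v)$. Put
\[
h_i(\zeta_i)=\sup_v\Gamma_i(\zeta_i,v)\ge\Gamma_i(\zeta_i,0)\ge0.
\]
For a run from the zero state, (c) and Parseval's identity give $\sum_k\|s^k\|^2\le\sum_k\|o^k\|^2$. By reachability, $\zeta_i$ is produced from the zero state by finitely many earlier inputs. The sum of their squared norms bounds $\Gamma_i(\zeta_i,v)$ for every $v$, so $h_i$ is finite. It inherits homogeneity and the parallelogram law from $\Gamma_i$, and is therefore a positive semidefinite quadratic form. By observability, $h_1(\xi)\ge\sum_k\|CM^k\xi\|^2>0$ for $\xi\ne0$.

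Set $h_{p+1}(\xi,o)=h_1(M\xi+No)$. Separating the first input of $v$ gives
\begin{equation}\label{bellman}
h_i(\zeta_i)-\|s_i\|^2=\sup_{o_i}\big\{h_{i+1}(\zeta_i,o_i)-\|o_i\|^2\big\}\ge0.
\end{equation}
Write this semidefinite form as $\|L_i\zeta_i\|^2$ with $L_i$ surjective. Then $h_i(\zeta_i)=\|(s_i,\eta_i)\|^2$, so $J$ is injective, and
\begin{equation}\label{onecall}
h_{i+1}(\zeta_i,o_i)\le\|o_i\|^2+\|\eta_i\|^2.
\end{equation}
The right sides of \eqref{stage} are linear in $(\zeta_i,o_i)$, with squared norm $h_{i+1}(\zeta_i,o_i)$. By \eqref{onecall}, they factor through the surjection $(\zeta_i,o_i)\mapsto(o_i,\eta_i)$, and the factors $U_i$ are contractions.

Summing \eqref{onecall} over $i$ gives $\|M\xi+No\|_J^2+\|s\|^2\le\|\xi\|_J^2+\|o\|^2$. Apply this to each column of the difference of the two iterations. Since $\|s-s'\|^2-\|o-o'\|^2=4\ip{x-x'}{a-a'}$, we obtain \eqref{energy}. The inner product is nonnegative because $\partial F$ is monotone.
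\end{proof}

\subsection{Equivalence between the method and symmetric ADMM}

We give each call its own slot and let the slots pass their contents around a cycle. This turns the sequential order of the calls into a parallel one.

\begin{sche}[The lifted problem]\label{scheme}
Let $\mathcal W=\prod_{i=1}^p(\R^{n_i}\times\R^{q_i})$. Define a contraction $U_0$ on $\mathcal W$ and its orthogonal dilation $U$ on $\mathcal W\times\mathcal W$ by
\[
U_0(y_1,\dots,y_p)=(U_py_p,\,U_1y_1,\dots,U_{p-1}y_{p-1}),
\]
\[
U=\begin{pmatrix}U_0&(I-U_0U_0^T)^{1/2}\\(I-U_0^TU_0)^{1/2}&-U_0^T\end{pmatrix}.
\]
For $u=((x_i,\eta_i)_{i=1}^p,e)\in\mathcal W\times\mathcal W$, put $\Phi(u)=\sum_if_i(x_i)+\frac12\|e\|^2$. The lifted problem is
\begin{equation}\label{lifted}
\min_{u,v}\ \Phi(u)+\Phi^*(v)\quad\text{s.t.}\quad (I-U)u+(I+U)v=0.
\end{equation}
\end{sche}

\begin{thm}\label{lift}
Suppose (c) holds. Then the method is a lifted ADMM for \eqref{lifted}, with $m=p$. If (P) has a KKT pair, then \eqref{lifted} has optimal value zero. In that case, the arguments of the $f_i$ and $f_i^*$ at its minimizers are exactly the KKT pairs of (P).
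\end{thm}
\begin{proof}
We have
\[
\cR_\Phi\big((s_i,\eta_i)_i,e\big)=\big((\cR_{f_i}(s_i),\eta_i)_i,0\big).
\]
Consider $w^{t+1}=U\cR_\Phi(w^t)$, started with $J\xi^0$ in slot $1$ and zeros elsewhere. The component $e$ never affects the slots. By \eqref{stage}, slot $i$ of $w^{pk+i-1}$ contains the pair $(s_i,\eta_i)$ of iteration $k$ of the method. In particular, slot $1$ of $w^{pk}$ is $J\xi^k$, and a left inverse of $J$ recovers $\xi^k$.

Let $\Psi(u,v)=\Phi(u)+\Phi^*(v)$. The feasible subspace of \eqref{lifted} is
\[
\cL=\{(u,v):u+v=U(u-v)\}=\{(Uy+y,\,Uy-y):y\in\mathcal W\times\mathcal W\}.
\]
The sum of $(y,-y)$ and $(Uy,Uy)$ lies in $\cL$. Their difference is orthogonal to $\cL$, because $U$ is orthogonal. Hence $(2\Pi_\cL-I)(y,-y)=(Uy,Uy)$. Moreau's identity gives $\cR_{\Phi^*}=-\cR_\Phi$, so
\[
(2\Pi_\cL-I)\,\cR_\Psi(w,w)=\big(U\cR_\Phi(w),\,U\cR_\Phi(w)\big).
\]
Thus \eqref{pr}, started at $(w^0,w^0)$, generates $(w^t,w^t)$. This proves the first assertion.

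On $\cL$ we have $\|u+v\|=\|u-v\|$, so $\ip uv=0$. By Fenchel's inequality, $\Psi\ge0$ on $\cL$, with equality exactly when $v\in\partial\Phi(u)$. With $w=u+v$, feasibility and equality together mean that $u=\prox_\Phi(w)$ and $w=U\cR_\Phi(w)$.

At such a fixed point, slot $1$ lies in the range of $U_p$, so it equals $J\xi$ for some $\xi$. Going once around the cycle gives $J\xi=JT\xi$, and hence $\xi=T\xi$. Conversely, a fixed point of $T$ fills the slots through \eqref{stage} and determines $e$. Lemma~\ref{basic} now gives the remaining assertions.
\end{proof}

This completes the proof of Theorem~\ref{main}.

\subsection{Equivalences for one block}

The case $p=1$ is the setting of balanced ALM. Here stability can be replaced by a condition on convergence alone.

\begin{cor}\label{mono}
Let $p=1$. A consistent method is a lifted ADMM if and only if its iterates are bounded whenever $\partial f$ is replaced by a maximal monotone operator for which a KKT pair exists. In particular, every method that converges on all such problems is a lifted ADMM.
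\end{cor}
\begin{proof}
Lemma~\ref{basic} and \eqref{energy} use only monotonicity, so (c) implies boundedness. Suppose (c) fails. There are $|z|>1$ and a complex $v$ such that $s=S(z)v$ satisfies $\|s\|>\|v\|$. Identify $\mathbb C^{n_1}$ with $\R^{n_1\times2}$. The strict contraction $Q=vs^*/\|s\|^2$ is the reflected resolvent of the monotone linear operator $(I-Q)(I+Q)^{-1}$, for which $(0,0)$ is a KKT pair. The method then has the unbounded trajectory $\xi^k=z^k(zI-M)^{-1}Nv$.
\end{proof}

The lift also simplifies. The first condition below holds whenever $S(z)$ is a function of $A^TA$, as it is for both versions of balanced ALM.

\begin{thm}\label{oneblock}
Let $p=1$ and suppose (c) holds.
\begin{enumerate}
\item[(i)] If $S(z)^T=S(z)$, the lifted problem can be chosen to minimize $f(x)+\frac12\|e\|^2$ under linear equations in $x$, $e$ and additional free variables.
\item[(ii)] If $\|S(z)\|\le1$ on $|z-\frac12|\ge\frac12$, then classical ADMM can replace symmetric ADMM, both in Theorem~\ref{lift} and in (i).
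\end{enumerate}
\end{thm}
\begin{proof}
(i) We follow the classical construction of reciprocal realizations \cite{AV,Wil}. The contraction $U_1:(o,\eta)\mapsto(s^+,\eta^+)$ is the system matrix of a realization of $zS(z)$ with state $\eta$. It is reachable because $L_1$ is surjective. To see that it is observable, let $\eta=L_1\xi$ produce zero output under zero input. Then $M\xi=0$, and \eqref{bellman} gives $\|\eta\|^2=h_1(0)=0$.

The transposed system is another minimal realization of $zS(z)$. Two minimal realizations are related by a unique similarity \cite{Kai}. By uniqueness this similarity $\Theta$ is symmetric, and so is $\hat\Theta U_1$, where $\hat\Theta=\diag(I,\Theta)$.

Let $\mathcal G$ be the set of $G\succeq0$ with $U_1^T\hat GU_1\preceq\hat G$, where $\hat G=\diag(I,G)$. It is closed and convex, and it contains $I$. It is bounded by reachability, and its elements are positive definite by observability. For $G\in\mathcal G$ we also have $U_1\hat G^{-1}U_1^T\preceq\hat G^{-1}$. Multiplying by $\hat\Theta$ on both sides shows that $\Theta G^{-1}\Theta\in\mathcal G$. Brouwer's theorem gives $G\in\mathcal G$ with $G=\Theta G^{-1}\Theta$.

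Change the coordinates of $\eta$ so that this $G$ becomes $I$. Then $\Theta^2=I$, and after an orthogonal change, $\Theta(\eta_+,\eta_-)=(\eta_+,-\eta_-)$. Now $Q=U_1\hat\Theta$ is a symmetric contraction, so
\[
\begin{pmatrix}Q&(I-Q^2)^{1/2}\\(I-Q^2)^{1/2}&-Q\end{pmatrix}=2\Pi_\cL-I
\]
for a subspace $\cL$. Let $\Psi(x,\eta_+,\eta_-,e)$ be $f(x)+\frac12\|e\|^2$ plus the indicator of $\eta_-=0$. Then $\cR_\Psi(s,\eta,e)=(\cR_f(s),\Theta\eta,0)$, and \eqref{pr} maps $(s,\eta)$ to $U_1(\cR_f(s),\eta)$. This is one iteration of the method. Fixed points correspond as in Theorem~\ref{lift}.

(ii) Since $D=0$, the map $2T-I$ is again a method, with matrices $(2M-I,\,2N,\,C)$ and symbol $S((z+1)/2)$. It is minimal, it satisfies (c), and it is consistent because its poles lie in the open unit disk and its symbol equals $R$ at $z=1$. Lift $2T-I$. Averaging the lifted iteration with the identity gives classical ADMM, and averaging $2T-I$ with the identity gives $T$.
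\end{proof}

\subsection{Methods with gradient calls}

Suppose some blocks are accessed by a call $a_i=\nabla f_i(s_i)$, with $x_i=s_i$, in place of a proximal call. These $f_i$ range over the convex functions whose gradients have a given Lipschitz constant, which we rescale to $1$. In the definition of consistency, we use $f_i=\frac14\|\cdot-y_i\|^2$ on these blocks. Each such $f_i$ is the Moreau envelope of the convex function $g_i=(f_i^*-\frac12\|\cdot\|^2)^*$, and every closed proper convex $g_i$ arises in this way.

\begin{cor}
If $\cK\ne\{0\}$, Theorem~\ref{main} holds for methods with gradient calls, with $g_i$ in place of $f_i$ in the lift.
\end{cor}
\begin{proof}
Put $o_i=s_i-2a_i$ on all blocks. On a gradient block, $o_i=\cR_{g_i}(s_i)$, so the method again has the form \eqref{sys}. The test problems again have $o^k\equiv y$. As in Lemma~\ref{basic}, $M^k\to0$, and $s=S(1)o$ holds exactly when $x\in\cK$ and $a\in\cK^\perp$. The correspondence between fixed points and KKT pairs follows as before.

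The identity $S(1)=R$ was used in two other places. Lemma~\ref{base} needs each block row of $S(1)^j$ to be nonzero. Here $S(1)x=x$ on $\cK$, and connectedness with $\cK\ne\{0\}$ gives, for each $i$, some $x\in\cK$ with $x_i\ne0$.

In Lemma~\ref{grow}, take for $O$ the input that corresponds to $(x,a)=(\tau X,X'/\tau)$. Then $\|(S(1)O)_i\|^2-\|O_i\|^2$ equals $4c_i$ on proximal blocks and $4c_i-4\|X_i'\|^2/\tau^2$ on gradient blocks. So \eqref{slack} holds at $\rho=1$ for large $\tau$. Finally, the Moreau envelope of a strongly convex function is strongly convex, so Theorem~\ref{unstable} produces admissible $f_i$.
\end{proof}

\subsection{The test applied to known methods}

It is convenient to write the linear part of a proximal method as $a=-Z(z)x$. Then $S=(I-Z)(I+Z)^{-1}$, and (c) becomes $Z(z)+Z(z)^*\succeq0$ on the unit circle, away from the poles of $Z$. Put $y=1-1/z$. For $z=e^{{\rm i}\omega}$ we have $\operatorname{Re}y=1-\cos\omega$ and $\operatorname{Re}(1/y)=\frac12$. Table~\ref{tab} summarizes three examples.

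\begin{table}[htb]\centering
\caption{The exact boundary between lifted ADMM and exponential instability.}\label{tab}
\smallskip
\begin{tabular}{|l|c|c|}\hline
Method&Lifted ADMM&Unstable\\\hline
\eqref{balm} or its dual-primal order, $\bar c=\|A^TH^{-1}A\|/r$&$\bar c\le4/3$&$4/3<\bar c<2$\\\hline
Proximal point method with momentum $\beta$&$0\le\beta\le1/3$&$1/3<\beta<1$\\\hline
ADMM with dual step $\gamma$&$0<\gamma\le1$&$1<\gamma<(1+\sqrt5)/2$\\\hline
\end{tabular}
\end{table}

\paragraph{Balanced ALM and the Chambolle--Pock method.}
Let $H\succ0$ in \eqref{balm}. On an eigenspace of $A^TH^{-1}A/r$ with eigenvalue $c$, both update orders have
\[
Z=(1-c)y+c/y.
\]
The poles of $S$ are among $\frac12$ and, when $c>0$, $1-c$. So the method is consistent for $\bar c<2$. On the circle, $\operatorname{Re}Z=(1-c)(1-\cos\omega)+c/2$, which is nonnegative for all $\omega$ exactly when $c\le4/3$.

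The region $|z-\frac12|\ge\frac12$ is $\operatorname{Re}y\ge0$. Hence Theorem~\ref{oneblock} gives a lift with classical ADMM when $\bar c\le1$. This range contains balanced ALM, in agreement with \cite{LXZ,OV}. The improved step-size range $\bar c<4/3$ of \cite{HMXY} is, up to its endpoint, exactly the range in which the method is a lifted ADMM.

\paragraph{Momentum.}
With no constraint and $s^k=x^{k-1}+\beta(x^{k-1}-x^{k-2})$, we get $Z=y(1-\beta/z)$ and
\[
\operatorname{Re}Z=(1-\cos\omega)(1-\beta-2\beta\cos\omega).
\]
The threshold $1/3$ is the constant of Alvarez and Attouch \cite{AA} for monotone operators. For convex functions, the method converges for all $\beta\in[0,1)$ \cite{Alv}. So convex functions alone do not suffice in Corollary~\ref{mono}.

\paragraph{ADMM with a dual step.}
Consider $\min\{f_1(x_1)+f_2(x_2):x_1=x_2\}$, with unit penalty and multiplier update $\lambda\leftarrow\lambda+\gamma(x_1-x_2)$. The method converges for $0<\gamma<(1+\sqrt5)/2$ \cite{FG}. With $\ell=\gamma/(z-1)$,
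\[
Z=\begin{pmatrix}1+\ell&-1/z-\ell\\-1-\ell&1+\ell\end{pmatrix},\qquad
Z+Z^*=\begin{pmatrix}2-\gamma&\gamma-1-1/z\\\gamma-1-z&2-\gamma\end{pmatrix}\quad(|z|=1).
\]
Thus (c) is equivalent to $1+|\gamma-1|\le2-\gamma$, that is, to $\gamma\le1$. For every larger step in the convergent range, Theorem~\ref{unstable} gives two smooth strongly convex functions on $\R^4$ for which the derivatives of the iterates grow exponentially.

\section{Acceleration}

Li, Xia and Zhang \cite{LXZ} accelerated the two versions of balanced ALM by increasing the proximal parameter. The same can be done for every stable proximal method. The only new step moves the stored vector when the parameter changes, in the spirit of the relocated fixed-point iterations of \cite{ABDT}.

\begin{algo}[Accelerated version of a stable method]\label{acc}
Given $r_k>0$, perform one iteration of the method for $F/r_k$, starting from $\xi^k$. Let $x^k$ be its proximal outputs and $\tilde\xi^k$ its new state. Set
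\[
\xi^{k+1}=Bx^k+\frac{r_k}{r_{k+1}}\big(\tilde\xi^k-Bx^k\big).
\]
\end{algo}

For $r_k\equiv1$ this is the original method. Below, $\|B\|$ and $\nu=\|C(I-M)^{-1}\|$ are operator norms, with $\|\cdot\|_J$ on the state space.

\begin{thm}\label{rate}
Let the method be stable, let $F$ be $\mu$-strongly convex with $\mu\ge0$, and let $(x^*,a^*)$ be a KKT pair. If $\mu=0$, take $r_k$ constant and read $\beta_k$ as zero. Put
\[
\beta_k=\frac{(r_{k+1}-r_k)^2\|B\|^2}{2\mu r_k},\quad \beta=\sum_{k<K}\beta_k,\quad
\sigma=\sum_{k<K}r_k,\quad \bar x=\frac1\sigma\sum_{k<K}r_kx^k,
\]
and $\varepsilon_0=\|r_0(\xi^0-Bx^*)+Ba^*\|_J$. Then Algorithm~\ref{acc} satisfies
\begin{equation}\label{bounds}
0\le F(\bar x)-F(x^*)-\ip{a^*}{\bar x-x^*}\le\frac{e^\beta\varepsilon_0^2}{2\sigma},\qquad
\|(I-\Pi)\bar x\|\le\frac{\nu(2+\sqrt\beta)e^{\beta/2}\varepsilon_0}{2\sigma}.
\end{equation}
In particular, $|F(\bar x)-F(x^*)|+\|A\bar x\|$ is $O(1/K)$ for constant $r_k$. If $\mu>0$ and $r_k=c(k+1)^2/K$ for any fixed $c>0$, it is $O(1/K^2)$.
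\end{thm}
\begin{proof}
By Lemma~\ref{basic}, $B(x^*-a^*/r_k)$ is a fixed point of the method for $F/r_k$. Define
\[
E_k=r_k(\xi^k-Bx^*)+Ba^*,\qquad \tilde E_k=r_k(\tilde\xi^k-Bx^*)+Ba^*.
\]
The vector $r_ka^k$ belongs to $\partial F(x^k)$, so $\Delta_k:=\ip{x^k-x^*}{r_ka^k-a^*}\ge\mu\|x^k-x^*\|^2$. Inequality \eqref{energy} and the update in Algorithm~\ref{acc} give
\[
\|\tilde E_k\|_J^2\le\|E_k\|_J^2-4r_k\Delta_k,\qquad E_{k+1}-\tilde E_k=(r_{k+1}-r_k)B(x^k-x^*).
\]
The second relation implies $\|E_{k+1}-\tilde E_k\|_J\le\sqrt{\beta_k}\sqrt{2r_k\Delta_k}$. By the Cauchy--Schwarz inequality,
\[
\|E_{k+1}\|_J^2\le(1+\beta_k)\big(\|\tilde E_k\|_J^2+2r_k\Delta_k\big)\le(1+\beta_k)\|E_k\|_J^2-2r_k\Delta_k.
\]
Induction yields
\begin{equation}\label{sum}
\|E_K\|_J^2+2\sum_{k<K}r_k\Delta_k\le e^\beta\varepsilon_0^2.
\end{equation}
Convexity gives $F(x^k)-F(x^*)-\ip{a^*}{x^k-x^*}\le\Delta_k$. Jensen's inequality and \eqref{sum} then prove the first bound in \eqref{bounds}.

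Next, \eqref{res} gives
\[
2\sigma(I-\Pi)\bar x=(I-\Pi)C(I-M)^{-1}\sum_{k<K}(E_k-\tilde E_k).
\]
The sum equals $E_0-E_K+\sum_{k<K}(E_{k+1}-\tilde E_k)$. By \eqref{sum} and the Cauchy--Schwarz inequality, its norm is at most $(2+\sqrt\beta)e^{\beta/2}\varepsilon_0$. This proves the second bound.

Since $a^*\in\cK^\perp$ and $x^*\in\cK$, we have $|\ip{a^*}{\bar x-x^*}|\le\|a^*\|\,\|(I-\Pi)\bar x\|$. For constant $r_k$, we have $\beta=0$ and $\sigma=Kr_0$. For $r_k=c(k+1)^2/K$, we have $\beta\le9c\|B\|^2/(2\mu)$ and $\sigma\ge cK^2/3$, and $\varepsilon_0$ is bounded independently of $K$. The stated rates follow.
\end{proof}

\begin{rem}
The quadratic schedule needs the horizon $K$ but not $\mu$. The schedule $r_k=(k+1)/\log^2(k+2)$ needs neither. It has $\sum_k\beta_k<\infty$, and so gives the rate $O(\log^2K/K^2)$.
\end{rem}

\begin{rem}
Stability does not imply convergence of the last iterate, as the Peaceman--Rachford method shows. By (d), however, the relaxed iteration $(I+T)/2$ converges whenever a KKT pair exists. Halpern's iteration for $T$ gives $\|\xi^k-T\xi^k\|_J=O(1/k)$ \cite{Lie}, which by \eqref{res} is an $O(1/k)$ bound on the KKT residual at the last iterate.
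\end{rem}

\section{Conclusions}

Among consistent methods with fixed coefficients and one call per block, the lifted ADMMs are exactly the stable ones. The equivalences found in \cite{LXZ,OV} are instances of this fact, and additional memory cannot produce a stable method of another kind. The inequality $\|S(z)\|\le1$ decides whether a lift exists, Scheme~\ref{scheme} constructs it, and Algorithm~\ref{acc} accelerates the method.

Two questions remain. Our theorem does not cover methods that call the same block several times per iteration, or whose order of updates is random. Also, the last two rows of Table~\ref{tab} contain methods that converge on all convex problems and yet are unstable. We do not know a comparable normal form for that larger class.

\begin{thebibliography}{99}\small
\bibitem{ACGN} A. \AA kerman, E. Chenchene, P. Giselsson, E. Naldi: Splitting the forward-backward algorithm: a full characterization. arXiv preprint (2025).
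\bibitem{Alv} F. Alvarez: On the minimizing property of a second order dissipative system in Hilbert spaces. SIAM J. Control Optim. 38 (2000).
\bibitem{AA} F. Alvarez, H. Attouch: An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Anal. 9 (2001).
\bibitem{AV} B.D.O. Anderson, S. Vongpanitlerd: Network Analysis and Synthesis. Prentice-Hall (1973).
\bibitem{ABDT} F. Atenas, H.H. Bauschke, M.N. Dao, M.K. Tam: Relocated fixed-point iterations with applications to variable stepsize resolvent splitting. arXiv preprint (2025).
\bibitem{AK} A. Attia, T. Koren: Algorithmic instabilities of accelerated gradient descent. NeurIPS (2021).
\bibitem{BPRS} S. Boyd, T. Parshakova, E.K. Ryu, J.J. Suh: Optimization algorithm design via electric circuits. NeurIPS (2024).
\bibitem{BCLN} K. Bredies, E. Chenchene, D.A. Lorenz, E. Naldi: Degenerate preconditioned proximal point algorithms. SIAM J. Optim. 32 (2022).
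\bibitem{CLL} R. Campoy, S.B. Lindstrom, C. L\'opez-Pastor: A unified family of multiblock ADMM schemes by means of graph splitting. arXiv:2610.36278 (2026).
\bibitem{CP} A. Chambolle, T. Pock: A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis. 40 (2011).
\bibitem{Dah} G. Dahlquist: G-stability is equivalent to A-stability. BIT 18 (1978).
\bibitem{EB} J. Eckstein, D.P. Bertsekas: On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators. Math. Program. 55 (1992).
\bibitem{FG} M. Fortin, R. Glowinski: Augmented Lagrangian Methods. North-Holland (1983).
\bibitem{GM} D. Gabay, B. Mercier: A dual algorithm for the solution of nonlinear variational problems via finite element approximation. Comput. Math. Appl. 2 (1976).
\bibitem{Hal} P.R. Halmos: Normal dilations and extensions of operators. Summa Brasil. Math. 2 (1950).
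\bibitem{HMXY} B. He, F. Ma, S. Xu, X. Yuan: A generalized primal-dual algorithm with improved convergence condition for saddle point problems. SIAM J. Imaging Sci. 15 (2022).
\bibitem{HY} B. He, X. Yuan: Balanced augmented Lagrangian method for convex programming. arXiv preprint (2021).
\bibitem{Kai} T. Kailath: Linear Systems. Prentice-Hall (1980).
\bibitem{LRP} L. Lessard, B. Recht, A. Packard: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. 26 (2016).
\bibitem{LXZ} S. Li, Y. Xia, T. Zhang: Alternating direction method of multipliers for convex programming: a lift-and-permute scheme. arXiv:2203.16271 (2022).
\bibitem{Lie} F. Lieder: On the convergence rate of the Halpern-iteration. Optim. Lett. 15 (2021).
\bibitem{LM} P.-L. Lions, B. Mercier: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. 16 (1979).
\bibitem{MT} Y. Malitsky, M.K. Tam: Resolvent splitting for sums of monotone operators with minimal lifting. Math. Program. 201 (2023).
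\bibitem{MSJI} J. Miller, C. Scherer, F. Jakob, A. Iannelli: Structure, analysis, and synthesis of first-order algorithms. arXiv:2603.24795 (2026).
\bibitem{MBG} M. Morin, S. Banert, P. Giselsson: Frugal splitting operators: representation, minimal lifting, and convergence. SIAM J. Optim. 34 (2024).
\bibitem{OV} D. O'Connor, L. Vandenberghe: On the equivalence of the primal-dual hybrid gradient method and Douglas--Rachford splitting. Math. Program. 179 (2020).
\bibitem{OCPB} B. O'Donoghue, E. Chu, N. Parikh, S. Boyd: Conic optimization via operator splitting and homogeneous self-dual embedding. J. Optim. Theory Appl. 169 (2016).
\bibitem{Ryu} E.K. Ryu: Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. Math. Program. 182 (2020).
\bibitem{Sha} J.S. Shamma: Robust stability with time-varying structured uncertainty. IEEE Trans. Automat. Control 39 (1994).
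\bibitem{Wil} J.C. Willems: Dissipative dynamical systems, Parts I and II. Arch. Rational Mech. Anal. 45 (1972).
\bibitem{Xu} S. Xu: A dual-primal balanced augmented Lagrangian method for linearly constrained convex programming. arXiv preprint (2021).
\bibitem{ZLU} S. Zhao, L. Lessard, M. Udell: An automatic system to detect equivalence between iterative algorithms. arXiv preprint (2021).
\end{thebibliography}

\end{document}
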